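# The Minimax Regret of Learning the Best Linear Estimator from Noisy Measurements, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider $N$ unknown deterministic vectors of dimension $m$ with bounded average weighted norm, each observed once through the same known linear model in Gaussian noise. The *regret* of an estimator is the amount by which its mean-squared error (MSE) exceeds that of the best common linear estimator chosen with knowledge of all the vectors. We determine the minimax regret over all estimators, linear or not, to within a factor of order $\log(2\min\{m,N\})$. The result holds for every full-rank model matrix and all positive definite noise covariances and weighting matrices, with no commutativity assumption. The upper bound is attained using matrix factorizations and convex programs. We remove the logarithmic factor when $N$ is bounded, when the weighting is the identity or the Fisher information matrix, and for a class of mildly ill-posed problems with a Sobolev bound.

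*Index Terms*—Deterministic parameter estimation, empirical Bayes, inverse problems, minimax regret, self-supervised learning, Wiener filter.

## I. INTRODUCTION

In the linear model $y=Hx+w$, the linear estimator with the smallest MSE depends on the unknown $x$. Eldar, Ben-Tal and Nemirovski [1] proposed using this unrealizable estimator as a benchmark and minimizing the worst-case regret with respect to it over an ellipsoid. They solved the problem among linear estimators, for weighting matrices that commute with the Fisher information. They pointed to general weightings and nonlinear estimators as further directions. A counterpart for random $x$ appears in [2].

With a single observation there is little opportunity to discover what the benchmark does. Usually, however, the same instrument measures many different signals. The benchmark of [1] then becomes the Wiener filter matched to their empirical covariance, and one may hope to learn it from the measurements themselves. This raises the question of how closely the best linear estimator can be approached, given $N$ noisy measurements and no clean signals.

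The closest earlier answer is provided by the Efron–Morris estimator [3]. Matsuda [4, Corollary 3.1] proved that for $N>m+1$ its regret is at most $2(m+1)\tau/N$, where $\tau$ is the MSE of least squares. This bound ignores the norm constraint, and it diverges as the discretization of an ill-posed problem is refined. Regret against the best filter of a fixed finite length is studied in [5]. Alberti *et al.* [6] give dimension-free bounds of order $N^{-1/2}$ for learning the Wiener filter, and Holler [7] gives sample-size bounds, but both use clean signals. Spiked-model asymptotics with weighted losses are treated in [8]. The survey [9] raises the question of how the sample complexity of self-supervised reconstruction depends on the dimension. To our knowledge, the minimax regret for a general model has not been determined.

In this paper we determine it up to a logarithmic factor, for real-valued models with Gaussian noise. The answer is given by an explicit sequence of semidefinite programs and eigenvalue problems. The factor does not depend on the conditioning of any of the matrices.

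Several of our tools are known. We use linear minimax estimation on ellipsoids [10], [11], sequential regression as in Cholesky-based covariance estimation [12], nuclear-norm recovery with a spectral-norm fit [13], and the van Trees method [14]. The main new steps are a data-driven ordering of the regressors, a different treatment of the two triangular parts of the filter, and priors showing that the cost of each part is unavoidable.

Section II formulates the problem. Section III develops the estimator and the lower bound. Sections IV and V give the regret up to universal constants for the two weightings studied in [1], and Section VI presents examples.

## II. PROBLEM FORMULATION AND MAIN RESULTS

All quantities are real, and $(\cdot)^*$ is the transpose. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. The $l$th largest eigenvalue and singular value are $\lambda_l$ and $s_l$. The projection onto the first $n$ coordinates is $\Pi_n$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$.

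We observe
$$y_t=Hx_t+w_t,\qquad 1\le t\le N, \tag{1}$$
where $H$ is known and has full column rank $m$, and the $w_t$ are independent $\mathcal N(0,C_w)$ vectors with known $C_w\succ0$. With $C_x=N^{-1}\sum_t x_tx_t^*$, we assume that $\operatorname{Tr}(TC_x)\le L^2$ for given $T\succ0$ and $L>0$. Let $Q=H^*C_w^{-1}H$. The benchmark is
$$\mathrm{MSE}^o=\min_K\frac1N\sum_tE\|Ky_t-x_t\|^2=\operatorname{Tr}\big(C_x(I+QC_x)^{-1}\big).$$
For $N=1$ this is $x^*x/(1+x^*Qx)$, the benchmark of [1]. The minimax regret is
$$R_N=\inf_{\hat x_1,\dots,\hat x_N}\ \sup_{\operatorname{Tr}(TC_x)\le L^2}\Big\{\frac1N\sum_tE\|\hat x_t-x_t\|^2-\mathrm{MSE}^o\Big\}, \tag{2}$$
where each $\hat x_t$ is an arbitrary, possibly randomized, function of all the data.

To simplify the model, write $L^2Q^{1/2}T^{-1}Q^{1/2}=V\operatorname{diag}(b_j^2)V^*$ with $V$ orthogonal and $b_1\ge\dots\ge b_m>0$. Let $\theta_t=V^*Q^{1/2}x_t$, and replace $y_t$ by the sufficient statistic $V^*Q^{-1/2}H^*C_w^{-1}y_t$. Arranging the vectors as columns gives $Y=\Theta+\Xi$, where $\Xi$ is standard Gaussian. Put
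$$A=\operatorname{diag}(b_j^{-2}),\qquad W=V^*Q^{-1}V,\qquad B=W^{1/2},\qquad P=\Theta\Theta^*/N .$$
The constraint becomes $\operatorname{Tr}(AP)\le1$, and the loss becomes $\|B(\hat\Theta-\Theta)\|_F^2/N$. With $\Sigma=I+P$, $\Omega=\Sigma^{-1}$ and $G=P\Omega$, a fixed filter $K$ has
$$\mathrm{MSE}(K,P)=\ell(P)+\|B(K-G)\Sigma^{1/2}\|_F^2, \tag{3}$$
where $\ell(P)=\operatorname{Tr}(WG)=\mathrm{MSE}^o$ is concave in $P$.

For $1\le n\le\bar n=\min\{m,N\}$, let
$$h_n=\sqrt{n/N},\qquad d_n=\min\{1,\ b_n^2,\ b_n^2/n+h_n\}.$$
Roughly, $d_n$ bounds the strength of the $n$th regressor after sorting. The term $b_n^2/n$ comes from the norm constraint, and $h_n$ is the level below which a direction cannot be detected among $n$ coordinates. Define
$$\alpha(p,h,d)=\max\{\operatorname{Tr}(WC):\ 0\preceq C\preceq h^2(I-\Pi_p),\ \operatorname{Tr}(AC)\le d\}. \tag{4}$$
With $A_n$ and $W_n$ denoting the leading $n\times n$ blocks, also define
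$$\beta_n=\max_{z_l\ge0,\ \sum z_l\le1}\ \sum_{l=1}^n\lambda_l\big(D_n(z_l)^{-1}W_n\big),\qquad D_n(z)=\frac{A_n}{b_n^2z^2}+\Big(\frac1{b_n^2z}+\frac1{h_n^2}\Big)I, \tag{5}$$
where terms with $z_l=0$ are omitted. Finally, set
$$\alpha_n=\alpha(n,h_n,d_n),\qquad \varphi_n=\alpha_n+\beta_n .$$
Problem (4) is a semidefinite program. Restricting the $z_l$ to multiples of $1/(2n)$ changes (5) by a factor of at most 4 and allows it to be solved by dynamic programming.

We show that $R_N$ equals $\max_n\varphi_n$ to within a factor of order $\log(2\bar n)$ (Theorem 1). We then obtain closed forms, exact up to constants, for $T=Q$ (Theorem 2), for $T=I$ (Theorem 3), and for Sobolev bounds (Theorem 4).

Any improvement with $N$ requires nonlinearity. The regret is convex in a linear estimator, and (2) is invariant under signed permutations of the indices $t$. A linear estimator may therefore be assumed to apply the same matrix to each $y_t$. Taking all $x_t$ equal shows that its worst-case regret is at least the optimal value $R_{\rm lin}$ of the single-vector linear problem in [1].

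## III. MINIMAX REGRET ESTIMATOR

*Theorem 1:* In the model (1), let $\mathcal D$ be the set of powers of two, including 1, that do not exceed $\bar n$. For all $H$, $C_w$, $T$, $L$ and $N$ as in Section II,
$$\max_{1\le n\le\bar n}\varphi_n\ \lesssim\ R_N\ \lesssim\ \sum_{n\in\mathcal D}\varphi_n\ \le\ \log_2(2\bar n)\max_{1\le n\le \bar n}\varphi_n . \tag{6}$$
The upper bound is attained by the estimator of Section III-B. The same bounds hold for the minimax excess MSE over the Wiener estimator when the $x_t$ are independent $\mathcal N(0,C)$ vectors with unknown $C$ satisfying $\operatorname{Tr}(TC)\le L^2$.

For $N=1$ our estimator is linear, so $R_1\asymp R_{\rm lin}\asymp\varphi_1$. Thus the linear minimax regret estimator is within a universal factor of the best nonlinear one, for every $T$.

*Proof:* We establish three lemmas, construct the estimator, bound its regret, and then prove the lower bound. Standard net arguments and norm bounds for random matrices may be found in [15, Ch. 4].

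### A. Preliminary Lemmas

Let $\nu_n(Z)=\max\{\|Z\|_F,\|A^{1/2}Z\|_{\rm nuc}\}/b_n$.

*Lemma 1:*

(a) There is a matrix $K=(I-\Pi_p)K(I-\Pi_p)$ such that both $h^2\|BK\|_F^2$ and $d\,\|B(I-\Pi_p-K)A^{-1/2}\|^2$ are at most $\alpha(p,h,d)$.

(b) If $Z=\Pi_nZ$, then $\|BZ\|_F^2\le21\beta_n\max\{\|Z\|/h_n,\nu_n(Z)\}^2$.

(c) Every $Z$ with $m$ rows satisfies
$$\|BZ\|_F^2\lesssim\varphi_n\big(\|Z\|^2/h_n^2+\nu_n(\Pi_nZ)^2+\|A^{1/2}Z\|_F^2/d_n\big).$$

*Proof:* (a) Restrict all matrices to the coordinates beyond $p$. By Lagrange duality, $\alpha=\min_{t\ge0}\{td+h^2\operatorname{Tr}W^{(t)}\}$, where $W^{(t)}$ is the positive part of $W-tA$. At the optimal $t$, take $K=(tA+W^{(t)})^{-1}W^{(t)}$. Since $W\preceq tA+W^{(t)}$, we have $K^*WK\preceq W^{(t)}$ and $(I-K)^*W(I-K)\preceq tA$.

(b) Normalize the maximum to 1, and put
$$z_l=\tfrac12\big(s_l(A^{1/2}Z)/b_n+s_l(Z)^2/b_n^2\big),$$
so that $\sum z_l\le1$. If a unit vector $v$ is orthogonal to the first $l-1$ right singular vectors of both $Z$ and $A^{1/2}Z$, then $(Zv)^*D_n(z_l)Zv\le4+2+1$. Imposing $l-1$ further linear conditions gives $\|BZv\|^2\le7\lambda_l(D_n(z_l)^{-1}W_n)$. This quantity therefore bounds $s_{3l-2}(BZ)^2$, and we sum over $l$.

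(c) Apply (b) to $\Pi_nZ$, and apply (4) to a multiple of $(I-\Pi_n)ZZ^*(I-\Pi_n)$. $\square$

*Lemma 2:* Fix $\Theta$. Let $\Upsilon$ be a uniformly distributed $N\times N_1$ matrix with orthonormal columns, where $N/4\le N_1\le3N/4$, and let $S=Y\Upsilon\Upsilon^*Y^*/N_1$. Let $F$ and $\Phi$ be fixed, where $\Phi$ has $k\le N$ columns and $\Phi^*\Sigma\Phi=I$. The following hold in $L^8$.

(a) $\|F(S-\Sigma)\Phi\|_F\lesssim\sqrt{k/N}\,\|F\Sigma^{1/2}\|_F$.

(b) $\|F(S-\Sigma)\Phi\|\lesssim\sqrt{(k+k')/N}\,\|F\Sigma^{1/2}\|$, if $\operatorname{rank}F\le k'\le N$.

(c) $\|(\Phi^*S\Phi)^{\pm1}\|\lesssim1$, if $8k\le N_1$ and $N$ exceeds a universal constant.

Moreover, if $\Xi$ is replaced by zero, then $E(u^*(S-P)v)^2\lesssim(u^*Pu)(v^*Pv)/N$ for all $u,v$.

*Proof:* Let $u^*\Sigma u=1$. Then $u^*Su=\chi\kappa$, where $\chi=\|Y^*u\|^2/N$ is a scaled noncentral chi-square variable and $\kappa\le4$ is an independent $\mathrm{Beta}(N_1/2,(N-N_1)/2)$ variable multiplied by $N/N_1$. Both have mean 1 and deviate from it by $\lesssim\sqrt{q/N}+q/N$ in $L^q$. By polarization, the same bound holds for $u^*(S-\Sigma)v$ when $v^*\Sigma v=1$.

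Summing over entries gives (a), and the last assertion follows in the same way. Taking $q=\max\{8,k+k'\}$ and nets with $9^{k+k'}$ pairs gives (b). This argument also bounds every fixed moment of $\|\Phi^*S\Phi\|$.

For the inverse, the Laplace transform of a noncentral chi-square gives $Ee^{-\lambda N\chi}\le(1+2\lambda)^{-N/2}$. Together with the beta density, this yields $\Pr(u^*Su\le4\epsilon^2)\le(c\epsilon)^{N_1/2}$ for small $\epsilon$. Suppose that $\Phi^*S\Phi$ has smallest eigenvalue at most $\epsilon^2$ and norm at most $\epsilon^{-2}$. Then its quadratic form is at most $4\epsilon^2$ at some point of an $\epsilon^2$-net of the sphere. Hence
$$\Pr(\lambda_{\min}\le\epsilon^2)\le(3/\epsilon^2)^k(c\epsilon)^{N_1/2}+c\epsilon^{20}\le(c'\epsilon)^{N_1/4}+c\epsilon^{20},$$
which proves (c). $\square$

*Lemma 3:* Let $O$ be orthogonal and let $O^*\Sigma O=\Lambda\Lambda^*$ with $\Lambda$ lower triangular. Put $\Phi=O\Lambda^{-*}$ and $\Gamma=P\Phi$, so that $\Phi^*\Sigma\Phi=I$ and $G=\Gamma\Phi^*$. For an interval $\mathcal J$ of columns, let $P_{\mathcal J}=O_{\mathcal J}^*PO_{\mathcal J}$. Then
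$$\|A^{1/2}\Gamma_{\mathcal J}\|_F^2\le\operatorname{Tr}(AP)\min\{1,\|P_{\mathcal J}\|\},\qquad\|A^{1/2}\Gamma_{\mathcal J}\|_{\rm nuc}^2\le\operatorname{Tr}(AP)\operatorname{Tr}P_{\mathcal J}.$$
The rows of $O^*\Gamma_{\mathcal J}$ preceding $\mathcal J$ form a contraction. If $\mathcal J$ ends at $m$, then $\|\Gamma_{\mathcal J}\|_F^2\le2\operatorname{Tr}P_{\mathcal J}$.

*Proof:* Let $\Lambda_{\mathcal J}$ be the diagonal block of $\Lambda$, and let $\Delta$ be the block of $\Lambda^{-*}$ above $\Lambda_{\mathcal J}^{-*}$. Then
$$\Phi_{\mathcal J}^*P\Phi_{\mathcal J}+\Delta^*\Delta=I-\Lambda_{\mathcal J}^{-1}\Lambda_{\mathcal J}^{-*}.$$
Since $\Lambda_{\mathcal J}\Lambda_{\mathcal J}^*\preceq I+P_{\mathcal J}$, the right side has norm at most $\min\{1,\|P_{\mathcal J}\|\}$ and trace at most $\operatorname{Tr}P_{\mathcal J}$. The first two claims follow by writing $A^{1/2}\Gamma_{\mathcal J}=(A^{1/2}P^{1/2})(P^{1/2}\Phi_{\mathcal J})$.

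Next, $O^*\Gamma=\Lambda-\Lambda^{-*}$, so the rows preceding $\mathcal J$ equal $-\Delta$. The rows in $\mathcal J$ equal $(O_{\mathcal J}^*P^{1/2})(P^{1/2}\Phi_{\mathcal J})$, whose squared Frobenius norm is at most $\operatorname{Tr}P_{\mathcal J}$. $\square$

### B. The Estimator

Let $N_0$ be a sufficiently large universal constant. Put $n_0=\min\{m,\lfloor N/N_0\rfloor\}$ and $b=b_{n_0+1}$, with $b=0$ if $n_0=m$.

- If $b<1$, set $J=I$ and $K_0=0$.
- If $b\ge1$, set $J=\Pi_{n_0}$, and let $K_0$ be the matrix of Lemma 1(a) for $(n_0,1,1)$.

When $n_0=0$, the estimator is $K_0Y$.

Otherwise, multiply $Y$ on the right by a uniformly random orthogonal matrix, and divide its columns into three nearly equal parts. From two parts we construct a filter $\hat G$ and apply it to the third. We do this for each of the three cyclic orders and then undo the rotation.

*Step 1 (ordering the regressors).* Divide the powers of two not exceeding $n_0$ into runs of consecutive elements. A new run starts at the first $n$ for which $b_n^2$ is at most half its value at the start of the current run. Let $n_i$ be the last element of run $i$, and let $\bar b_i$ be the value of $b_n$ at its first element. Write $\bar b(n)=\bar b_i$ for $n$ in that run. Thus $\bar b_{i+1}^2\le\bar b_i^2/2$ and $b_n\le\bar b(n)\le\sqrt2\,b_n$.

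Let $I_i$ consist of the coordinates from the first element of run $i$ to $\min\{2n_i-1,n_0\}$. Compute the eigenvectors of the $I_i\times I_i$ block of the sample second-moment matrix of the first part, in decreasing order of eigenvalues. Assign the $q$th eigenvector to a group as follows.

1. If $q>\bar b_i^2/h_{n_i}$, it goes to group $n_i$.
2. Otherwise, it goes to group $n$, where $n\le n_i$ is the largest power of two with $n\bar b_i/\bar b(n)\le q$.

Form an orthogonal matrix $O$ by listing the groups in increasing order, followed by the coordinate vectors beyond $n_0$. For column blocks, the subscripts $-$ and $+$ denote the first $n_0$ and the remaining columns. The subscripts $n$, $\le n$ and $>n$ denote groups among the first $n_0$ columns.

*Step 2 (regression and denoising).* Let $S$ be the sample second-moment matrix of the second part. Factor $O_-^*SO_-=\hat\Lambda\hat\Lambda^*$ with $\hat\Lambda$ lower triangular, and put
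$$\hat\Phi=O_-\hat\Lambda^{-*},\qquad Z=J(S-I)\hat\Phi .$$
With $K_n$ the matrix of Lemma 1(a) for $(n,h_n,d_n)$, set
$$\hat Z_n=K_nZ_n+\arg\min_{Z'=\Pi_nZ'}\big\{\|\Pi_nZ_n-Z'\|/h_n+\nu_n(Z')\big\},\qquad\hat G=\hat Z\hat\Phi^*+K_0 . \tag{7}$$

### C. The Upper Bound

Fix any $\Theta$ and let $\rho=\max\{1,\operatorname{Tr}(AP)\}$. In this subsection, $\lesssim$ may also hide a fixed power of $\rho$. This covers Gaussian signals as well, because $\rho$ then has bounded moments and $\ell$ is concave.

*1) Properties of the groups.* Groups up to $n$ contain at most $9n$ vectors. Indeed, runs with $n_i\le n$ contribute fewer than $2n$. The other runs contribute at most $\sum_i2n\bar b_i/\bar b(2n)\le7n$.

Group $n$ and all later columns of $O$ are supported on coordinates with $b_j^2\le2b_n^2$. The trace of $P$ on their span is therefore $\lesssim b_n^2$.

Let $\delta_n=\min\{1,\|O_n^*PO_n\|\}$. Let $\iota_n$ be 1 if $n$ ends a run and 0 otherwise. We claim that
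$$E\delta_n\lesssim\min\{1,\ b_n^2/n+\iota_n\min(h_n,b_n^2)\}\lesssim d_n . \tag{8}$$

Let $\epsilon_i$ be the spectral-norm error of the sample block on $I_i$ after whitening by the corresponding block of $\Sigma$. Lemma 2(b) gives $E\epsilon_i\lesssim h_{n_i}$. The $q$th eigenvalue of $P$ on $I_i$ is at most $\rho\bar b_i^2/q$. If $\epsilon_i\le1/2$, the norm of $P$ compressed to the sample eigenvectors of index at least $q$ is thus at most
$$\frac{1+\epsilon_i}{1-\epsilon_i}\Big(1+\frac{\rho\bar b_i^2}q\Big)-1\le\frac{3\rho\bar b_i^2}q+4\epsilon_i .$$

A vector sent to group $n$ by rule 2 has $h_{n_i}\le\bar b_i^2/q\le\bar b_i\bar b(n)/n$. A vector sent by rule 1 has $n_i=n$ and $\bar b_i^2/q<h_n$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence
$$\delta_n\lesssim b_n^2/n+\iota_nh_n+\sum_i\epsilon_i ,$$
where the sum is over the runs that contribute to group $n$. This inequality is trivial if one of those $\epsilon_i$ exceeds $1/2$. The set of contributing runs is deterministic, and their $h_{n_i}$ sum to $\lesssim b_n^2/n+\iota_nh_n$. Combining this with $\delta_n\lesssim\min\{1,b_n^2\}$ proves (8).

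*2) Reduction to estimating $G$.* Condition on the first part, including its rotation frame. The other two parts are a uniformly rotated sample from a fixed signal matrix. Its second-moment matrix $P'$ satisfies $P'\preceq2P$ and $EP'=P$. Since $E\ell(P')\le\ell(P)$, it suffices to compare with $\ell(P')$, and we drop the prime.

Let $P_3$ be the second-moment matrix of the signals in the third part. Then $EP_3=P$ and $P_3\preceq4P$. The noise in that part is independent of $\hat G$, so its expected loss is $E\,\mathrm{MSE}(\hat G,P_3)$. Expanding around $G$,
$$\mathrm{MSE}(\hat G,P_3)=\mathrm{MSE}(G,P_3)+\|B(\hat G-G)(I+P_3)^{1/2}\|_F^2+2\langle B(\hat G-G),B\Omega(P-P_3)\rangle .$$
The Cauchy–Schwarz inequality and the last assertion of Lemma 2 give
$$E\,\mathrm{MSE}(\hat G,P_3)-\ell(P)\lesssim E\|B(\hat G-G)\Sigma^{1/2}\|_F^2+\operatorname{Tr}(WG)\operatorname{Tr}(G)/N . \tag{9}$$
When $n_0=0$, we use (3) instead, with $\hat G=K_0$ and $O=I$.

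The last term in (9) equals $\|BX\|_F^2$, where $X=(rG/N)^{1/2}$ and $r=\operatorname{Tr}G\le\bar n$. Let $n$ be the largest power of two not exceeding $\max\{1,r/2\}$. Then $\|X\|\lesssim h_n$ and $\|A^{1/2}X\|_F^2\lesssim r/N$. There are two cases.

- If $r\ge2$, then $n\le\sum_{j>n}G_{jj}\lesssim b_n^2$. Hence $d_n\gtrsim1$ and $\nu_n(\Pi_nX)\lesssim\sqrt n/b_n\lesssim1$.
- If $r<2$, then $n=1$ and $r\lesssim\min\{1,b_1^2\}=d_1$, so again $\nu_1(\Pi_1X)\lesssim1$.

In both cases, Lemma 1(c) bounds the term by a multiple of $\varphi_n$.

*3) The coordinates beyond $n_0$.* Use the notation of Lemma 3, and let $G_-=\Gamma_-\Phi_-^*$. Then
$$\hat G-G=(\hat Z\hat\Phi^*-JG_-)-J\Gamma_+\Phi_+^*+(K_0-(I-J)G). \tag{10}$$
The last two terms vanish if $n_0=m$. Otherwise, let $n_*$ be the largest power of two not exceeding $n_0+1$. It satisfies $h_{n_*}\gtrsim1$, $b_{n_*}\ge b$ and $d_{n_*}\gtrsim\min\{1,b^2\}$.

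Lemma 3 gives
$$\|J\Gamma_+\|\lesssim1,\qquad\|\Gamma_+\|_F+\|A^{1/2}\Gamma_+\|_{\rm nuc}\lesssim b,\qquad\|A^{1/2}\Gamma_+\|_F^2\lesssim\min\{1,b^2\}.$$
The first bound follows from the contraction property when $b\ge1$ and from the Frobenius bound when $b<1$. By Lemma 1(c), the second term of (10) contributes $\lesssim\varphi_{n_*}$ to (9).

The third term is present only when $b\ge1$. Since $(I-J)G$ is the optimal filter for $(I-J)\theta$, its contribution is at most the MSE of $K_0$ for that target, which is $\lesssim\alpha(n_0,1,1)$. If $C$ is feasible in this instance of (4), then $\Pi_{n_*}C^{1/2}$ has at most one nonzero row. Lemma 1(c) therefore gives $\alpha(n_0,1,1)\lesssim\varphi_{n_*}$.

*4) The learned part.* Let $M=\Lambda_-^{-1}\hat\Lambda$, where $\Lambda_-$ is the leading block of $\Lambda$. This matrix is lower triangular, and
$$MM^*=\Phi_-^*S\Phi_-,\qquad\hat\Phi=\Phi_-M^{-*},\qquad M=\Phi_-^*S\hat\Phi .$$
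By Lemma 2(c), $\|M\|$ and $\|M^{-1}\|$ are bounded in $L^{16}$. Factors of these norms are absorbed below by Hölder's inequality.

Put $Z^o=J\Gamma_-M$, so that $JG_-=Z^o\hat\Phi^*$. The first term of (10) contributes at most
$$\|M^{-1}\|^2\sum_n\|B(\hat Z_n-Z_n^o)\|_F^2 .$$
Since $Z^o=JG_-S\hat\Phi$ and $(I-G_-)\Sigma\Phi_-=\Phi_-$, we have
$$Z_n-Z_n^o=J(I-G_-)(S-\Sigma)\hat\Phi_n . \tag{11}$$
Here $\hat\Phi_n$ equals $\Phi_{\le n}$, which has at most $9n$ columns, times a submatrix of $M^{-*}$. Also,
$$\|J(I-G_-)\Sigma^{1/2}\|\le\|\Omega^{1/2}\|+\|J\Gamma_+\|\lesssim1 .$$

Consider the first $n$ rows. Lemma 2(b) shows that $\|\Pi_n(Z_n-Z_n^o)\|\lesssim h_n$ in $L^4$. By triangularity, $Z_n^o$ involves only the columns of $\Gamma$ from group $n$ onward. Lemma 3 therefore gives $\nu_n(\Pi_nZ_n^o)\lesssim\|M\|$. The objective in (7), evaluated at $\Pi_nZ^o_n$, thus has a value $\zeta$ bounded in $L^4$. The minimizer differs from $\Pi_nZ_n^o$ by at most $2\zeta h_n$ in spectral norm and $2\zeta$ in $\nu_n$. By Lemma 1(b), these rows contribute $\lesssim\beta_n$.

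The error for the other rows is
$$K_n(Z_n-Z_n^o)-(I-\Pi_n-K_n)Z_n^o .$$
By (11) and Lemma 2(a), the first term contributes $\lesssim h_n^2\|BK_n\|_F^2\le\alpha_n$. The second contributes $\lesssim(\alpha_n/d_n)\|A^{1/2}Z_n^o\|_F^2$. Since $\Phi_{>n}^*\Sigma\hat\Phi_n=0$,
$$Z_n^o=J\Gamma_nM_{nn}+J\Gamma_{>n}\Phi_{>n}^*(S-\Sigma)\hat\Phi_n .$$
Lemmas 3 and 2(a) now give, in $L^2$,
$$\|A^{1/2}Z_n^o\|_F^2\lesssim\delta_n+h_n^2\min\{1,b_n^2\}\le\delta_n+d_n .$$
Averaging over the first part and using (8), group $n$ contributes $\lesssim\varphi_n$. This proves the upper bound.

### D. The Lower Bound

We take $\theta_t=Uz_t$, where $U$ is random and the $z_t$ are independent standard Gaussian vectors. Let $G$, $\Sigma$ and $\Omega$ now correspond to $UU^*$, and define
$$\mathcal B=N^{-1}E\|B(GY-E[GY\mid Y])\|_F^2 .$$
This is the Bayes excess MSE over the Wiener estimator. The next lemma therefore proves the lower bound for Gaussian signals.

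*Lemma 4:* For each $n\le\bar n$ and $0<\varepsilon\le1/32$, there is a distribution of $U$ such that $\mathcal B\gtrsim\varepsilon^2\varphi_n$ and
$$\operatorname{Tr}(AUU^*)\le8\varepsilon,\qquad EUU^*\preceq I,\qquad E\|BU\|_F^4\lesssim(E\|BU\|_F^2)^2 . \tag{12}$$

*Proof:* Let $\mathsf E=[e_1,\dots,e_r]$ and $\mathsf F=[f_1,\dots,f_k]$ have jointly orthonormal columns. Take the columns of $U$ to be
$$u_j=\sqrt{\varepsilon s_j}\,e_j+\sum_iV_{ij}f_i,\qquad V_{ij}=\sqrt\varepsilon\,\tau_jv_{ij},$$
where the $v_{ij}$ are independent with density proportional to $(1-v^2)^4$ on $[-1,1]$. Put $g_j=k\tau_j^2$. We will always have
$$s_j\le1,\qquad\sum_j\tau_j^2\le2,\qquad N\tau_j^2\min\{1,s_j+g_j\}\le4 . \tag{13}$$
The last two properties in (12) then hold, the third by Khintchine's inequality.

Let $\mathcal S$ be the gradient in $(V_{ij})$ of the logarithm of the joint density of $U$ and $Y$. For $\psi=\sum\mathcal S_{ij}\psi_{ij}(Y)$ we have $E[\psi\mid Y]=0$. Integration by parts and the Cauchy–Schwarz inequality give
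$$N\mathcal B\ge\frac{\big(\sum_{ij}E\langle B(\partial_{ij}G)Y,\psi_{ij}\rangle\big)^2}{E\|\psi\|_F^2},\qquad\partial_{ij}G=\Omega(f_iu_j^*+u_jf_i^*)\Omega . \tag{14}$$

The prior part of $\mathcal S$ has independent centered entries with $L^4$ norms $\lesssim1/(\sqrt\varepsilon\,\tau_j)$. The likelihood part is $\mathcal S'=\mathsf F^*\sum_t(\Omega y_ty_t^*\Omega-\Omega)U$. For fixed $F_1$ and $F_2$, a second-moment calculation and Gaussian hypercontractivity give
$$\big(E[\|F_1\mathcal S'F_2\|_F^4\mid U]\big)^{1/2}\lesssim N\|F_1\|_F^2\,\|\Omega^{1/2}UF_2\|_F^2 . \tag{15}$$
We use two choices of $\psi$.

*First choice.* Suppose that $s_j=s$, $\tau_j=\tau$ and $r\le N$. Take $\psi=B\mathsf F\mathcal S\mathsf E^*Y$, and let $\omega=\|B\mathsf F\|_F^2$. The $(i,j)$ term in the numerator of (14) is $N\sqrt{\varepsilon s}\,f_i^*W(E\Omega)f_i$. The prior is invariant under reflection of $f_i$, so $(E\Omega)f_i$ is parallel to $f_i$. Moreover, $f_i^*\Omega f_i\ge1/(f_i^*\Sigma f_i)\ge1/2$. The sum is therefore at least $Nr\sqrt{\varepsilon s}\,\omega/2$.

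We have $\|\mathsf E^*Y\|\lesssim\sqrt N$ in $L^4$, and $u_j^*\Omega u_j\le\min\{1,s+g_j\}$. By (13) and (15), $E\|\psi\|_F^2\lesssim Nr\omega/(\varepsilon\tau^2)$. Hence
$$\mathcal B\gtrsim\varepsilon^2\,rs\tau^2\,\|B\mathsf F\|_F^2 . \tag{16}$$

*Second choice.* Suppose that $g_j\le1$, $r\le2k$ and $k\le N$. Put $\omega_j=e_j^*We_j$ and $\eta_j=\sqrt{s_j}\,\tau_j^2$, and take $\psi=B\mathsf E\operatorname{diag}(\eta_j)\mathcal S^*\mathsf F^*Y$. Summing the numerator terms over $i$ gives
$$N\eta_j\,e_j^*W\,E\big[\Omega\big((k+1)u_j-\sqrt{\varepsilon s_j}\,e_j\big)\big].$$
Reflecting $e_j$ while negating the $j$th column of $(V_{ij})$ shows that this expectation is parallel to $e_j$. Also,
$$e_j^*\Omega u_j=\sqrt{\varepsilon s_j}\,[(I+U^*U)^{-1}]_{jj}\ge\frac{\sqrt{\varepsilon s_j}}{1+\|u_j\|^2}\ge\frac34\sqrt{\varepsilon s_j}.$$
Since $e_j^*\Omega e_j\le1$, the full sum is at least $\frac12N\sqrt\varepsilon\sum_js_jg_j\omega_j$.

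The random variable $\xi=1+\|(v_{ij})\|^2/k$ has bounded moments. Conditionally on $U$, $\|\mathsf F^*Y\|^2\lesssim N\xi$ in $L^2$. Furthermore, $U^*U\preceq\xi\operatorname{diag}(s_j+g_j)$. Hölder's inequality, (13) and (15) give
$$E\|\psi\|_F^2\lesssim Nk\sum_j\frac{\eta_j^2\omega_j}{\varepsilon\tau_j^2}=\frac N\varepsilon\sum_js_jg_j\omega_j .$$
Hence
$$\mathcal B\gtrsim\varepsilon^2\sum_js_jg_j\omega_j . \tag{17}$$

*Realizing $\alpha_n$.* In the eigenbasis of a maximizer, (4) is a linear program with box constraints and one further constraint. It has a solution with at most one eigenvalue outside $\{0,h_n^2\}$. At least half of $\alpha_n$ is thus attained by a feasible $C=c\Pi$, where $\Pi$ is a projection and either $c=h_n^2$ or $\Pi$ has rank one. Note that $c\operatorname{rank}\Pi\le d_nb_n^2$.

If $h_n\le b_n^2/n$, use (16). Let the $e_j$ be the first $n$ coordinate vectors, and let the $f_i$ be an orthonormal and $A$-orthogonal basis of the range of $\Pi$. Set $s=\min\{1,b_n^2/n\}$ and $\tau^2=c/(ns)$. Then $h_n\le s$ and $d_n\le2s$. If $s<1$, then also $g_j\le d_n$. This verifies (13), and
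$$\operatorname{Tr}(AUU^*)\le\varepsilon(1+d_n/s)\le3\varepsilon .$$

If $h_n>b_n^2/n$, use (17). Let the $e_j$ span the range of $\Pi$, and let the $f_i$ be the first $n$ coordinate vectors. Set $g_j=g=\min\{h_n,b_n^2\}$ and $s_j=c/g\le1$. Here $d_n\le2g$, and either $r=1$ or $r\le2b_n^2/h_n<2n$. Also, $N\tau_j^2(s_j+g)=(c+g^2)/h_n^2\le2$, and
$$\operatorname{Tr}(AUU^*)\le\varepsilon(d_n/g+rg/b_n^2)\le4\varepsilon .$$
In both cases, $\mathcal B\gtrsim\varepsilon^2c\operatorname{Tr}(W\Pi)\gtrsim\varepsilon^2\alpha_n$.

*Realizing $\beta_n$.* Let $(z_l)$ be optimal in (5). Successively choose orthonormal vectors $e_l$, with $e_l$ in the span of the first $l$ eigenvectors of $D_n(z_l)^{-1}W_n$. With $c_l=1/(e_l^*D_n(z_l)e_l)$, we have $\beta_n\le\sum c_l\omega_l$ and
$$c_l\le h_n^2,\qquad c_l\le b_n^2z_l,\qquad c_l\,e_l^*Ae_l\le b_n^2z_l^2 .$$

For $n\ge2$, keep at most $\lfloor n/2\rfloor$ of these vectors, those with the largest $c_l\omega_l$. Choose $k=\lceil n/2\rceil$ vectors $f_i$ orthogonal to them within the first $n$ coordinates. Set $g_l=\min\{b_n^2z_l,\sqrt{c_l}\}$ and $s_l=c_l/g_l$. Then (13) holds. Since $e_l^*Ae_l\le b_n^{-2}$, both $s_le_l^*Ae_l$ and $g_l/b_n^2$ are at most $z_l$. Thus $\operatorname{Tr}(AUU^*)\le4\varepsilon$, and (17) gives $\mathcal B\gtrsim\varepsilon^2\beta_n$.

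For $n=1$, take $U=ue_1$ with $u=\sqrt\varepsilon\,c_1^{1/4}(2+v_{11})/3$. Apply the inequality in (14) to the scalar parameter $u$, with $\psi=\mathcal SBe_1e_1^*Y$. The sum in the numerator is $N\omega_1E[2u/(1+u^2)]\gtrsim N\omega_1\sqrt\varepsilon\,c_1^{1/4}$. Since $Nc_1\le1$, the denominator is $\lesssim N\omega_1/(\varepsilon\sqrt{c_1})$. Again $\mathcal B\gtrsim\varepsilon^2\beta_1$, and (12) holds. $\square$

It remains to enforce the deterministic constraint. Choose $n$ to maximize $\varphi_n$.

Suppose first that $b_1^2\ge1/N$. Let $\mathcal A=\{\operatorname{Tr}(A\Theta\Theta^*)\le N\}$ and $p=\Pr(\mathcal A\mid U,Y)$. By (12) and the Chernoff bound for weighted chi-squares,
$$\Pr(\mathcal A^c\mid U)\le\eta:=e^{-N/(64\varepsilon)} .$$
Given $(U,Y)$, we have $\Theta-GY=G^{1/2}\zeta$ with $\zeta$ standard Gaussian, and $\|E[1_{\mathcal A}\zeta\mid U,Y]\|_F^2\le p(1-p)$. Expanding the square and using $G\preceq UU^*$, every estimator satisfies
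$$E\,1_{\mathcal A}\|B(\hat\Theta-\Theta)\|_F^2\ge E\,1_{\mathcal A}\|B(GY-\Theta)\|_F^2+\tfrac12E\,p\|B(\hat\Theta-GY)\|_F^2-2\eta E\|BU\|_F^2 .$$
Given $(U,\Theta)$, the matrix $G$ is a fixed filter. The first term on the right is therefore at least $N\,E\,1_{\mathcal A}\,\ell(\Theta\Theta^*/N)$.

Let $(G',p')$ be a conditionally independent copy of $(G,p)$ given $Y$. By the triangle inequality and symmetry,
$$E\,p\|B(\hat\Theta-GY)\|_F^2\ge\tfrac14E\,pp'\|B(G-G')Y\|_F^2\ge\tfrac12N\mathcal B-c\sqrt\eta\,NE\|BU\|_F^2 .$$
The last step uses the Cauchy–Schwarz inequality, $E\|BGY\|_F^4\le E\|B\Theta\|_F^4$, and (12).

Lemma 1(c), applied to $(EUU^*/N)^{1/2}$, gives $E\|BU\|_F^2\lesssim N\varphi_1$. The worst-case regret of any estimator is nonnegative, as is seen at $\Theta=0$. We conclude that
$$R_N\ge\big(c_1\varepsilon^2-c_2Ne^{-N/(128\varepsilon)}\big)\varphi_n$$
for universal $c_1,c_2>0$. A sufficiently small universal $\varepsilon$ gives $R_N\gtrsim\varphi_n$.

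Finally, suppose that $b_1^2<1/N$, and let $\kappa=\|BA^{-1/2}\|^2$. From (4) and (5), $\varphi_n\le2\kappa b_1^2$. Average the maximizers of $\|Bu\|$ and $\|u\|$ over $u^*Au\le1$, with signs chosen so that their $A$-inner product is nonnegative. This gives a feasible $u$ with $\|Bu\|^2\ge\kappa/4$ and $\|u\|^2\ge b_1^2/4$.

Let $\Theta=0$ with probability $3/4$. Otherwise, let $\Theta$ have a single nonzero column $\pm\sqrt N u$, with uniform sign and position. Relative to the zero estimator, the benchmark reduces the average MSE by
$$\frac{\|Bu\|^2\|u\|^2}{4(1+\|u\|^2)}\ge\frac{\|Bu\|^2\|u\|^2}8 .$$
The marginal density of $Y$ is at least $3/4$ of the pure-noise density. Hence the posterior mean reduces the MSE by at most
$$\frac{\|Bu\|^2}{12N}\,e^{-N\|u\|^2}E\sinh^2(\sqrt N u^*\xi_1)=\frac{\|Bu\|^2\sinh(N\|u\|^2)}{12N}\le\frac{\|Bu\|^2\|u\|^2}{10},$$
where $\xi_1\sim\mathcal N(0,I)$. Thus $R_N\gtrsim\kappa b_1^2\gtrsim\varphi_n$, which completes the proof of Theorem 1. $\square$

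## IV. MINIMAX REGRET WITH $T=H^*C_w^{-1}H$

When $T=Q$, all $b_j$ equal $L$. We may take $W=\operatorname{diag}(\omega_j)$, where $\omega_1\ge\dots\ge\omega_m$ are the eigenvalues of $Q^{-1}$. Let $h=\min\{1,\sqrt{m/N}\}$ and
$$\Psi=\max\Big\{\sum_j\omega_jc_j:\ 0\le c_j\le h^2,\ \sum_jc_j\le L^2\min\{h,L^2\}\Big\}. \tag{18}$$

We first show that $\Psi\lesssim\varphi_{\bar n}$. If $L^2\le h$, then $\Psi=\omega_1L^4$, and we take $z_1=1$ in (5). Otherwise, let $r=\lfloor L^2/h\rfloor$, so that $\Psi\le2h^2\sum_{j\le\min(r,m)}\omega_j$. The choice $z_l=1/r$ accounts for the terms with $j\le\bar n$. Further terms occur only when $h=d_{\bar n}=1$, and they sum to at most $\alpha_{\bar n}$.

For the upper bound, omit Step 1 and treat the first $n_0$ coordinates as one group with $n=n_0$. The size and trace properties of the groups are immediate. Property (8) is needed only when $\alpha_{n_0}\ne0$. In that case $n_0<m$ and $h_{n_0}\gtrsim1$, so it holds automatically. Section III-C then bounds the regret by a multiple of the sum of $\varphi_{n_0}$, the last term of (9), and $\varphi_{n_*}$ if $n_0<m$.

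Each of these is $\lesssim\Psi$.

- In (5), $D_n(z)^{-1}\preceq\min\{h^2,L^4z^2,hL^2z\}I$, so $\beta_n\le\Psi$.
- The $\alpha$ terms occur only when $n_0<m$. Then $h\gtrsim1$, and (4) is bounded by a multiple of (18).
- In (9), $C=G\operatorname{Tr}(G)/N$ satisfies $C\preceq h^2I$ and $\operatorname{Tr}C\lesssim\min\{L^4,L^2h^2\}$.

We have proved the following.

*Theorem 2:* In the model (1) with $T=H^*C_w^{-1}H$, we have $R_N\asymp\Psi$, where $\Psi$ is given by (18) and the constants are universal.

## V. MINIMAX REGRET WITH $T=I$

Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $Q$, and let $\tau=\operatorname{Tr}Q^{-1}$. When $T=I$, we have $b_j^2=L^2\sigma_j$ and $W=L^2A$. Put $\psi_n=\min\{L^2d_n,h_n^2\tau\}$. Now
$$\alpha_n=\min\Big\{L^2d_n,\ h_n^2\sum_{j>n}\sigma_j^{-1}\Big\}.$$
Consequently $\psi_n\lesssim\alpha_{\lfloor n/2\rfloor}$ for $n\ge2$. Also, $\psi_1\lesssim\alpha_1$ if $m\ge2$, and $\psi_1\asymp\beta_1$ if $m=1$. Theorem 1 therefore gives $R_N\gtrsim\max_n\psi_n$.

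In the other direction, $D_n(z)$ dominates each of $A_n/(b_n^2z^2)$, $A_n/(h_nz)$ and $I/h_n^2$. Thus $\beta_n\le\min\{L^2b_n^2,L^2h_n,h_n^2\tau\}\le\psi_n$. This controls the terms in parts 2) and 3) of Section III-C.

For the learned part, let $n'$ be the largest power of two not exceeding $n_0$ with $h_{n'}^2\tau\le L^2d_{n'}$, or zero if there is none. In (7), use instead $\hat Z_n=Z_n$ for $n\le n'$ and $\hat Z_n=0$ for $n>n'$. By (11) and Lemma 2(a), the retained groups together contribute $\lesssim h_{n'}^2\tau=\psi_{n'}$.

By Lemma 3, triangularity and (8), the discarded groups contribute at most a multiple of
$$L^2E\min\Big\{1,\sum_{n>n'}\delta_n\Big\}\lesssim L^2\min\Big\{1,\sum_{n>n'}\Big(\frac{b_n^2}n+\iota_n\min(h_n,b_n^2)\Big)\Big\}\lesssim L^2\max_{n>n'}d_n ,$$
where $n$ ranges over the group indices. The last step holds because $b_n^2/n$ decreases geometrically, while along the ends of the runs $h_n$ increases and $b_n^2$ decreases geometrically. For these $n$ we have $L^2d_n=\psi_n$, which gives the next result.

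*Theorem 3:* In the model (1) with $T=I$, we have, with universal constants,
$$R_N\asymp\max_{1\le n\le\min\{m,N\}}\ \min\Big\{L^2,\ \ L^4\sigma_n,\ \ \frac{L^4\sigma_n}n+L^2\sqrt{\frac nN},\ \ \frac{n\tau}N\Big\}.$$

## VI. EXAMPLES

Letting $L\to\infty$ in Theorem 3 gives $R_N\asymp\tau\min\{1,m/N\}$. The Efron–Morris bound of [4] thus has the right order in the absence of prior information.

At the other extreme, suppose that $T=I$, $L^2\sigma_1\ge1$ and $\tau\ge NL^2$, as happens for a badly conditioned blur. Then $R_N\asymp L^2$. No estimator improves in order on the zero estimator, however the $N$ measurements are combined.

A smoothness bound changes this conclusion. Let
$$Q=\sigma^{-2}\operatorname{diag}(j^{-2p}),\qquad T=\operatorname{diag}(j^{2s}),\qquad s,p>0 .$$
Define
$$q=2s+2p,\qquad\gamma=\frac{2s}{q+1},\qquad k=(L/\sigma)^{2/(q+1)},\qquad\mu=L^2(\sigma^2/L^2)^\gamma .$$
Here $k$ is the effective dimension, and $\mu=\sigma^2k^{2p+1}=L^2k^{-2s}$ is the classical order of the minimax MSE for one vector [10].

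*Theorem 4:* For these $Q$ and $T$, suppose that $L\ge\sigma$ and $m\ge4kN^{1/(q+1)}$. With constants depending only on $s$ and $p$,
$$R_N\asymp L^2\Big(\frac{\sigma^2}{L^2}\min\Big\{1,\frac kN\Big\}\Big)^{2s/(2s+2p+1)} .$$

*Proof:* We have $b_j^2=k^{q+1}j^{-q}$ and $W_{jj}=\sigma^2j^{2p}$. For the lower bound, take $n=\lfloor\min\{k,N\}\rfloor$, so that $d_n=1$. In (4), let $C$ be a small multiple of $h_n^2I$ on the coordinates $j_0<j\le2j_0$, where $j_0=\lceil kh_n^{-2/(q+1)}\rceil$. This gives $\alpha_n\gtrsim\mu h_n^{2\gamma}$, as required.

For the upper bound, write $h=h_n$ and $v=n/k$. Splitting (4) at the best cutoff, or at $n$, gives
$$\alpha_n\lesssim\mu\min\{h^{2\gamma}d_n^{1-\gamma},\ v^{-2s}d_n\}.$$
Since all the matrices in (5) are diagonal, its $l$th term can be matched to a distinct coordinate. Hence
$$\beta_n\le\max_{z}\sum_{j\le n}W_{jj}\min\{h^2,\ hb_jb_nz_j,\ b_n^2z_j\}. \tag{19}$$
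For $n\le k$, both quantities are $\lesssim\mu h^{2\gamma}$. Their sum over $n\in\mathcal D$ has the claimed order.

Let $n>k$, so that $h^2=vk/N$ and $d_n\le v^{-q-1}+h$. Considering separately $h\le v^{-q-1}$ and $h>v^{-q-1}$ gives
$$\alpha_n\lesssim\mu(k/N)^\gamma\,v^{\gamma-\min\{2s,2p+1\}} .$$
The exponent of $v$ is negative, so these terms are summable.

In (19), the coordinates $j\le k$ contribute $\lesssim\mu\min\{h^2,v^{-q}\}\le\mu(k/N)^\gamma v^{-2p}$. For a power of two $u\le v$, the coordinates $ku<j\le2ku$ contribute at most a multiple of
$$\mu u^{2p}\min\{uh^2,\ h(uv)^{-q/2},\ v^{-q}\}.$$
Bound the minimum by a geometric mean, with weights $(0,2\gamma,1-2\gamma)$ if $\gamma\le1/2$ and $(2\gamma-1,2-2\gamma,0)$ otherwise. The result is $\mu(k/N)^\gamma u^av^{-2p}$, with $a=2p-\gamma q$ or $a=\gamma-1$, respectively. Since $a<2p$ and $p>0$, the sum over $u$ and $n$ is $\lesssim\mu(k/N)^\gamma$. $\square$

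For $N\ge k$, the regret thus has the order of the minimax MSE for a single vector measured $N/k$ times. In this sense, $k$ measurements of different signals are worth one repeated measurement of the same signal. The rate does not depend on the discretization $m$, whereas the bound of [4] grows like $m^{2p+2}$.

## VII. CONCLUSION

We studied how closely the best linear estimator can be approached from $N$ noisy measurements of different vectors with bounded average norm. For every full-rank linear model with known Gaussian noise covariance and every ellipsoidal bound, we determined the minimax regret over all estimators to within a factor of order $\log(2\min\{m,N\})$. We also constructed an estimator attaining the upper bound.

The gap is a constant for bounded $N$, for $T=I$, for $T=H^*C_w^{-1}H$, and for the Sobolev problems of Theorem 4. We have not removed it in general, and we have not optimized the constants. A formula with universal constants would have to describe how the norm budget is shared among the scales $n$. Non-Gaussian noise and uncertainty in $H$ or $C_w$ also remain to be treated.

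## REFERENCES

[1] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, "Linear minimax regret estimation of deterministic parameters with bounded data uncertainties," *IEEE Trans. Signal Processing*, vol. 52, pp. 2177–2188, 2004.

[2] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Processing*, vol. 52, pp. 1931–1946, 2004.

[3] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, vol. 59, pp. 335–347, 1972.

[4] T. Matsuda, "Adapting to general quadratic loss via singular value shrinkage," arXiv:2205.13840, 2022.

[5] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Processing*, vol. 57, pp. 1068–1083, 2009.

[6] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, and M. Santacesaria, "Learning the optimal Tikhonov regularizer for inverse problems," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

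[7] G. Holler, "How many samples are needed to reliably approximate the best linear estimator for a linear inverse problem?" arXiv:2107.00215, 2021.

[8] W. Leeb, "Matrix denoising for weighted loss functions and heterogeneous signals," arXiv:1902.09474, 2019.

[9] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[10] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Trans.*, vol. 16, pp. 120–133, 1980.

[11] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, pp. 1603–1629, 2018.

[12] P. J. Bickel and E. Levina, "Regularized estimation of large covariance matrices," *Ann. Statist.*, vol. 36, pp. 199–227, 2008.

[13] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inform. Theory*, vol. 57, pp. 2342–2359, 2011.

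[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
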